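# A Short Proof of the Convergence Bound for Federated Learning with Probabilistic Client Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Liang, Boudreau, and Sokun gave a convergence bound for Federated Learning (FL) with non-convex losses and time-varying client sampling probabilities. Such bounds are usually proved by estimating the mean-square drift of each local model from the global model. We give a proof that needs no such estimate. The quantity to be bounded is the first term of a finite sequence of real numbers. The Cauchy–Schwarz inequality shows that this sequence cannot fall quickly, and the descent inequality bounds its mean. These two facts give the full theorem, for every learning rate, with a smaller constant. They also show that one of the three terms in the bound can be deleted when the learning rate is small.**

## I. Introduction

In Federated Learning (FL), clients run several steps of stochastic gradient descent (SGD) on their own data, and a server combines the results [1]. Over wireless links, only some of the clients report in each round, so one needs to know how their sampling probabilities affect convergence.

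Perazzone et al. [2] answered this question for non-convex losses with equal client weights. Xu et al. [3, Theorem 1] allowed unequal weights and client-dependent gradient bounds, and gave a proof sketch. Their theorem underlies a joint sampling and power allocation method, developed further in [4]. Related bounds without a bounded-gradient assumption appear in [5], [6]. However, these require bounded gradient dissimilarity and restrict the learning rate, so they do not contain the theorem of [3].

The usual route to such results starts from the descent-and-telescoping argument for SGD [7]. It then applies Young's inequality at every local step, which creates a squared gradient error. That error is controlled through the mean-square drift of the local models, as in the analysis of local SGD [8], [9]. A related formulation treats a whole round as one step of biased SGD [10], [11], and again bounds a squared error.

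Here we prove the theorem of [3] without forming this error. The contributions are the following:

- We reduce the theorem to two elementary estimates on one scalar sequence. Only consecutive local iterates are compared, and no auxiliary convergence result is used.
- The same estimates improve the second term of the bound, remove it for small learning rates, and allow the sampling probabilities to depend on the current gradients.

Our descent step and our bound on the length of the server update are standard, as in [2], [3]. Keeping an error term linear in the gradient norm is also a classical device [12]. The simplification comes from applying that device to consecutive local steps, after averaging over all rounds and clients.

Section II gives the model, the theorem, and its complete proof. Section III compares the proof with the usual one and derives the extensions. Section IV concludes.

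## II. FL Model and Convergence Bound

We use the setting of [3]. There are $N$ clients with differentiable losses $f_n:\mathbb R^d\to\mathbb R$ and weights $p_n>0$ that sum to one. The global loss $f=\sum_n p_nf_n$ has optimal value $f^*>-\infty$.

Training starts from a fixed $w_0$ and lasts $T$ rounds, each with $L$ local steps of learning rate $\eta>0$. In round $t$,

$$w_{t,0}^n=w_t,\qquad w_{t,i+1}^n=w_{t,i}^n-\eta g_{t,i}^n\quad(0\le i<L),\tag{1}$$

$$w_{t+1}=w_t+\sum_{n=1}^N\frac{p_na_t^n}{q_t^n}\,(w_{t,L}^n-w_t).\tag{2}$$

Here $g_{t,i}^n=g_n(w_{t,i}^n)$ is a stochastic gradient computed on a fresh mini-batch. The sampling indicator $a_t^n\in\{0,1\}$ has mean $q_t^n\in(0,1]$ and is independent of the earlier rounds and of the mini-batches of round $t$. We define (1) for all clients. This does not change the algorithm, since unsampled clients contribute zero to (2).

The hypotheses are those of [3].

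**Assumption 1** (Smoothness)**.** *Every $\nabla f_n$ is $\beta$-Lipschitz, where $\beta>0$.*

**Remark 1.** *The average $\nabla f$ is then $\beta$-Lipschitz too, which gives the descent inequality*

$$f(x+s)-f(x)=\int_0^1\langle\nabla f(x+\tau s),s\rangle\,d\tau\le\langle\nabla f(x),s\rangle+\frac\beta2\|s\|^2.\tag{3}$$

**Assumption 2** (Unbiasedness)**.** *For all $n$ and $w$, $\mathbb E[g_n(w)]=\nabla f_n(w)$.*

**Assumption 3** (Bounded second moments)**.** *For all $n$ and $w$, $\mathbb E\|g_n(w)\|^2\le G_n^2$.*

**Remark 2.** *Since the $g_{t,i}^n$ are square integrable, so are all iterates. By Assumption 1, every expectation below is therefore finite.*

**Theorem 1** (Xu et al. [3])**.** *Under Assumptions 1–3,*

$$\begin{aligned}\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le{}&\frac{2(f(w_0)-f^*)}{\eta TL}+\frac{\eta^2\beta^2(L-1)(2L-1)}{6T}\sum_{t=0}^{T-1}\sum_{n=1}^Np_nG_n^2\\&+\frac{\beta\eta}{T}\sum_{t=0}^{T-1}\sum_{n=1}^N\frac{p_n}{q_t^n}\sum_{i=0}^{L-1}\mathbb E\|g_{t,i}^n\|^2.\end{aligned}\tag{4}$$

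*Proof.* Write $X^2$ for the left side of (4), with $X\ge0$, and $R$ for the sum of the first and third terms on the right. Put $G=(\sum_np_nG_n^2)^{1/2}$ and $b=\beta\eta G(L-1)/2$.

Let $\overline{\mathbb E}=\frac1T\sum_t\sum_np_n\mathbb E$ denote expectation with the round and the client also drawn at random. Consider the real numbers

$$c_i=\overline{\mathbb E}\,\big\langle\nabla f(w_t),\nabla f_n(w_{t,i}^n)\big\rangle,\qquad 0\le i<L,$$

and their mean $\bar c$. All clients start at $w_t$, so $c_0=X^2$.

*The sequence cannot fall quickly.* Consecutive local iterates differ by $\eta g_{t,i}^n$. The Cauchy–Schwarz inequality and Assumptions 1 and 3 give

$$c_i-c_{i+1}\le X\cdot\beta\eta\,\big(\overline{\mathbb E}\|g_{t,i}^n\|^2\big)^{1/2}\le\beta\eta GX.\tag{5}$$

Hence $c_i\ge X^2-i\beta\eta GX$, and so $\bar c\ge X^2-bX$.

*Its mean is at most $R/2$.* The update $w_{t+1}-w_t$ is the convex combination, with weights $p_n/L$, of the vectors $-\eta L(a_t^n/q_t^n)g_{t,i}^n$. The right side of (3) is convex in $s$, and $(a_t^n)^2=a_t^n$. Therefore

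$$f(w_{t+1})-f(w_t)\le\eta\sum_{n,i}p_n\frac{a_t^n}{q_t^n}\left[\frac{\beta\eta L}{2q_t^n}\|g_{t,i}^n\|^2-\langle\nabla f(w_t),g_{t,i}^n\rangle\right].\tag{6}$$

Take expectations. The factor $a_t^n/q_t^n$ disappears, because it has mean one and is independent of the bracket. In the inner product, $g_{t,i}^n$ may be replaced by $\nabla f_n(w_{t,i}^n)$, its conditional mean given $w_t$ and $w_{t,i}^n$. Summing over $t$, using $f(w_T)\ge f^*$, and dividing by $\eta TL$ gives $\bar c\le R/2$.

Together, the two estimates say that

$$X^2-bX\le R/2.\tag{7}$$

Consequently,

$$X^2\le X^2+(X-b)^2=2(X^2-bX)+b^2\le R+b^2.\tag{8}$$

This implies (4), since $(L-1)^2/4\le(L-1)(2L-1)/6$. □

## III. Comparison and Extensions

Nothing in this section is needed for Theorem 1. We keep the notation of its proof.

### A. Comparison with the Mean-Square Drift Argument

We compare with the route outlined in [3], filling in its details in the standard way. After the descent step, Young's inequality is applied for each $t$ and $i$. It leaves the squared norm of the error $e_{t,i}=\sum_np_n(\nabla f_n(w_{t,i}^n)-\nabla f_n(w_t))$, which is bounded by

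$$\begin{aligned}\mathbb E\|e_{t,i}\|^2&\le\sum_np_n\mathbb E\|\nabla f_n(w_{t,i}^n)-\nabla f_n(w_t)\|^2&&\text{(Jensen over clients)}\\&\le\beta^2\sum_np_n\mathbb E\|w_{t,i}^n-w_t\|^2&&\text{(Assumption 1)}\\&=\beta^2\eta^2\sum_np_n\mathbb E\Big\|\sum_{j<i}g_{t,j}^n\Big\|^2&&\text{(unrolling (1))}\\&\le\beta^2\eta^2\,i\sum_np_n\sum_{j<i}\mathbb E\|g_{t,j}^n\|^2&&\text{(Jensen over steps)}\\&\le\beta^2\eta^2i^2G^2&&\text{(Assumption 3).}\end{aligned}$$

Evaluating $\sum_{i<L}i^2$ then produces the second term of (4).

In Section II, the single line (5) replaces the stepwise use of Young's inequality and this entire chain. The drift $w_{t,i}^n-w_t$ is never estimated, and Jensen's inequality is used only once, in (6). The square completed in (8) is a scalar case of Young's inequality, and serves only to put (7) into the published form.

The shorter argument also proves more. The term $b^2$ in (8) is at most three quarters of the second term of (4). Moreover, solving (7) directly gives $X\le\sqrt{R/2}+b$, in which $R$ is halved.

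### B. Removing the Second Term

The second term of (4) has higher order in $\eta$ than the third. For small $\eta$, it can be deleted without enlarging the other two terms.

**Corollary 1.** *Under Assumptions 1 and 2 alone, if $\beta\eta(L-1)\le3/4$, then $X^2\le R$.*

*Proof.* We may assume $R<\infty$. The $g_{t,i}^n$ are then square integrable, so Remark 2 applies. Let $M_i=(\overline{\mathbb E}\|g_{t,i}^n\|^2)^{1/2}$. Since $q_t^n\le1$, we have $\beta\eta\sum_iM_i^2\le R$.

Apart from integrability, Assumption 3 was used only in the last inequality of (5). Omitting that inequality gives $c_i\ge X^2-\beta\eta X\sum_{j<i}M_j$. Thus (7) holds with $b$ replaced by

$$b'=\frac{\beta\eta}{L}\sum_{j=0}^{L-1}(L-1-j)M_j.$$

By the Cauchy–Schwarz inequality and $\sum_{k=0}^{L-1}k^2\le(L-1)L^2/3$,

$$(b')^2\le\frac{\beta^2\eta^2(L-1)}{3}\sum_jM_j^2\le\frac R4.$$

Hence $X^2\le R/2+X\sqrt R/2$, which is impossible if $X>\sqrt R$. □

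Some restriction on $\eta$ is necessary here. Take $N=T=1$, full participation, and exact gradients of $f(w)=w^2/2$, with $\beta=1$, $w_0=1$, $\eta=1/2$, and $L=6$. Then $R=\frac13+\frac12\sum_{i=0}^54^{-i}<1=X^2$.

### C. Gradient-Dependent Sampling

The PCSPA algorithm of [3] chooses $q_t^n$ after observing the gradient norms of round $t$. Our proof covers this case. Suppose that $q_t^n\in(0,1]$ is determined by the history up to the end of the local steps of round $t$, and that $a_t^n$ has conditional mean $q_t^n$ given this history.

The bracket in (6) is determined by the same history, and $a_t^n/q_t^n$ has conditional mean one. Hence Theorem 1 and Corollary 1 hold with $1/q_t^n$ moved inside the expectation. Remark 2 remains valid whenever the resulting $R$ is finite, because

$$\mathbb E\|w_{t+1}-w_t\|^2\le\eta^2L\sum_{n,i}p_n\,\mathbb E\big[\|g_{t,i}^n\|^2/q_t^n\big].$$

Independence between the indicators of different clients is never used.

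## IV. Conclusion

The bound of [3] follows from two facts about the average inner product between the global gradient and the local gradients. One local step changes it little, and the total decrease of the loss controls its mean over the local steps. This removes the mean-square drift estimate from the proof, adds no hypothesis, and gives a stronger inequality.
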